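\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tV}{\widetilde V}
\newcommand{\ta}{\widetilde a^{*}}

\begin{document}
\title{Convexity and Worst-Case Competition\\ in a Startup's Timing Options}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the law of a competitor's arrival time shapes a startup's options to enter, cancel and abandon. The arrival is independent of the cash flows, which need not be Markov. We assume that the profit lost to competition is a submartingale, and is nonpositive whenever the firm would exit under competition. A rule optimized for one arrival law then has an exact payoff representation under every other law. It follows that the firm's value is convex in the expected discounted time before the arrival, both for exponential arrivals and for announced dates. The representation also identifies exactly which arrival laws can be ranked in all such models. Among all independent patterns of arrivals and departures with the same expected discounted exposure, the worst is one permanent arrival on a fixed date. For the linear profits of Leung and Li, we deduce that the abandonment and cancellation thresholds are unimodal in the arrival rate for every exponential L\'evy price whose growth rate is nonnegative and below the discount rate. We determine when the abandonment threshold rises, falls or has a hump. Its unimodality also holds for regular diffusion prices under an integrability condition, but can fail with jumps and negative growth.
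\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020):} 60G40, 60E15, 60G51, 91G50

\section{Introduction}

A young company often accepts losses today in the hope of profits later. How long it should persist depends on when a rival will appear. A rival who comes at once shares the lean years, and one who never comes leaves the good years untouched. A rival who comes in between may do more damage than either. The founders rarely know the distribution of this arrival time, and they may have little confidence in any particular model of their cash flows.

\citet{LL} analyze this situation with a geometric Brownian price, linear profits and an exponential arrival time. They find numerically that the abandonment threshold may rise, fall, or first rise and then fall as the arrival rate increases. They propose jumps, mean reversion, and repeated arrivals and departures of competitors for further study. Their finding raises three questions. Which shapes can occur? Which conclusions survive under other arrival laws? What should a firm do if it does not know the law?

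In this paper, we address these questions without solving a free boundary problem. Arrivals are exogenous and independent of the cash flows. Our main assumption is that the profit lost to competition is a submartingale, and is nonpositive whenever the firm would exit under competition. This holds, for example, if the rival takes a fixed share of an arbitrary submartingale profit stream. We call the expected discounted time before the rival's arrival the firm's \emph{lead}.

Our main result, Theorem~\ref{t:rep}, expresses what a rule optimized for one arrival law earns under any other. The two laws enter through the difference of their discounted mean residual lives, integrated against a positive measure. Under the assumption above, this has three consequences.
\begin{enumerate}
\item The firm's value is convex in its lead, both among exponential laws and among announced dates (Theorem~\ref{t:convex}).
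\item Two laws rank the first-mover rent per unit of lead in the same way in all such models if and only if their discounted mean residual lives are ordered (Theorem~\ref{t:order}).
\item If competitors may come and go in any pattern, and only a range for the lead is known, the worst case is one permanent arrival on a fixed date. The firm can come arbitrarily close to its maximin value without observing its competitors (Theorem~\ref{t:robust}).
\end{enumerate}
For linear profits and any exponential L\'evy price with growth rate $0\le\mu<\rho$, where $\rho$ is the discount rate, either our assumption holds or the effect of competition is monotone. This yields a complete classification of the shapes of the abandonment threshold (Theorem~\ref{t:levy}). A separate argument gives unimodality of this threshold for diffusion prices, including mean-reverting ones.

In the literature, the closest general results are those of \citet{QS}, who extend the truncation theorem of \citet{AL} to stochastic cash flows. They show that a more patient agent has a higher value and stops later when termination payoffs are nonnegative. Patience corresponds here to the hazard rate order, and we borrow their device of combining optimality at intermediate dates with integration by parts. In our problem, exit forfeits the post-competition value, so the effective termination payoff is nonpositive and monotonicity can fail. Conditions of mean residual life type appear in the bandit problems of \citet{BF}; see \citet{SS} for the order itself. \citet{Fr} counts sign changes to obtain piecewise monotone free boundaries in one-dimensional parabolic problems, and our diffusion argument is of the variation-diminishing kind surveyed by \citet{Ka}. We use the Wiener--Hopf solution of one-sided stopping problems developed by \citet{Mo} and \citet{BL}. Random horizons are studied by \citet{MS} and \citet{CA}, among others. \citet{MT} prove minimax theorems for stopping under scenario ambiguity, whereas our contribution is to identify the least favorable scenario.

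Section~\ref{s:form} sets up the model. Sections~\ref{s:exit} and~\ref{s:entry} treat the abandonment and entry problems. Section~\ref{s:sens} derives the shapes of the thresholds, and Section~\ref{s:end} lists open questions. The proofs are collected in the Appendix.

\section{Problem Formulation}\label{s:form}

Fix a filtration $(\cF_t)$ satisfying the usual conditions and a discount rate $\rho>0$. Stopping times may be infinite, and discounted values at time $\infty$ are zero. The profit streams before and after the competitor's arrival are c\`adl\`ag adapted processes $f$ and $g$. Throughout, we assume that
\begin{equation}\label{growth}
\E\Big[\sup_{t\ge0}e^{-\rho' t}\big(|f_t|+|g_t|\big)\Big]<\infty\quad\text{for some }\rho'\in(0,\rho).
\end{equation}
We use the following standard fact \citep{EK,KQ}. Suppose that a c\`adl\`ag reward on $[0,\infty]$ has no negative jumps and is dominated in absolute value by an integrable variable. Then the first time its Snell envelope meets it is optimal, and the envelope is a supermartingale that is a martingale up to this time.

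After the arrival, the firm's value process and optimal exit time are
\[
\tV_t=\operatorname*{ess\,sup}_{\sigma\ge t}\E\Big[\int_t^\sigma e^{-\rho(s-t)}g_s\,ds\,\Big|\,\cF_t\Big],
\qquad \sigma_t=\inf\{s\ge t:\tV_s=0\},
\]
where we take the c\`adl\`ag version of $\tV$. The profit lost to competition is $h=f-g$.

The arrival time $\zeta\in[0,\infty]$ is independent of $\cF_\infty$. It has an arbitrary law $G$, with $\bar G(t)=\PP(\zeta>t)$. A \emph{rule} is a stopping time $\tau$: the firm exits at $\tau$ if $\tau<\zeta$, and at $\sigma_\zeta$ otherwise. If the competitor arrives on date $s$, the rule earns
\begin{equation}\label{profile}
j_\tau(s)=\E\Big[\int_0^{\tau\wedge s}e^{-\rho t}f_t\,dt+\one_{\{\tau\ge s\}}e^{-\rho s}\tV_s\Big].
\end{equation}
The rule's expected payoff and the firm's value are
\[
J(\tau,G)=\int_{[0,\infty]}j_\tau(s)\,G(ds),\qquad V(G)=\sup_\tau J(\tau,G).
\]
We write $\delta_T$ for an arrival on the announced date $T$. Thus $V(\delta_0)=\E\tV_0$, and $V(\delta_\infty)$ is the value without competition. We write $\cE_\lambda$ for the exponential law of rate $\lambda\ge0$, with $\cE_0=\delta_\infty$. Then
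\begin{equation}\label{expo}
J(\tau,\cE_\lambda)=\E\int_0^\tau e^{-(\rho+\lambda)t}\big(f_t+\lambda\tV_t\big)\,dt,
\end{equation}
which is the objective of \citet{LL}, with $\lambda$ in place of their $\lambda_2$.

The supremum defining $V(G)$ is attained, because the reward
$\int_0^t e^{-\rho s}\bar G(s)f_s\,ds+\int_{[0,t]}e^{-\rho s}\tV_s\,G(ds)$
has no negative jumps. Let $\tau^t$ equal $\tau$ on $\{\tau<t\}$ and $\sigma_t$ on $\{\tau\ge t\}$, and let $T_G=\inf\{t:\bar G(t)=0\}$. If $T_G<\infty$, replacing $\tau$ by $\tau^{T_G}$ does not change $J(\tau,G)$. We call $\tau$ \emph{optimal for $G$} if it attains $V(G)$ and, when $T_G<\infty$, satisfies $\tau=\tau^{T_G}$. In words, a firm whose competitor is overdue acts as though it had arrived.

Table~\ref{tab} defines the quantities attached to an arrival law. Note that $\ell(\delta_T)=A(T)$ and $m_{\cE_\lambda}(t)=\ell(\cE_\lambda)=1/(\rho+\lambda)$.

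\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|}
\hline
Quantity & Description\\
\hline\hline
$A(t)=(1-e^{-\rho t})/\rho$ & Discounted length of $[0,t]$\\
$\ell(G)=\E A(\zeta)$ & The firm's lead\\
$m_G(t)=\E[A(\zeta-t)\mid\zeta>t]$ & Discounted mean residual life, set to $0$ for $t\ge T_G$\\
$R(G)=\big(V(G)-V(\delta_0)\big)/\ell(G)$ & First-mover rent per unit of lead, for $G\ne\delta_0$\\
\hline
\end{tabular}
\caption{Quantities attached to the law $G$ of the competitor's arrival time.}\label{tab}
\end{table}

Our main assumptions are the following.
\begin{itemize}
\item[(A1)] The process $h$ is a submartingale.
\item[(A2)] For every stopping time $\sigma$, we have $h_\sigma\le0$ almost surely on $\{\sigma<\infty,\ \tV_\sigma=0\}$.
\end{itemize}
By right-continuity, $\tV_\sigma=0$ forces $g_\sigma\le0$. Hence (A2) holds if $h\le0$ whenever $g\le0$. Both assumptions therefore hold when $g=\alpha f$, with $0<\alpha\le1$ and $f$ a submartingale. They also hold when $f=X-K$ and $g=\alpha X-\beta$, with $X$ a submartingale, $0<\alpha\le1$ and $\beta\le\alpha K$. These examples allow jumps, stochastic volatility and learning about demand.

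\section{Optimal Abandonment Timing Problem}\label{s:exit}

Suppose that the firm optimizes for a law $G$ while the true law is $F$.

\begin{theorem}\label{t:rep}
Assume (A1) and (A2), and let $\tau$ be optimal for $G$. There are a constant $y_0$ and a nonnegative measure $\nu$ on $[0,\infty)$, with $\int e^{-\rho t}\nu(dt)<\infty$, such that for every law $F$ on $[0,\infty]$,
\begin{equation}\label{rep}
J(\tau,F)=V(\delta_0)+y_0\,\ell(F)+\int_{[0,\infty)}e^{-\rho t}\,\bar F(t)\,\big(m_F(t)-m_G(t)\big)\,\nu(dt).
\end{equation}
\end{theorem}

Taking $F=G$ shows that $y_0=R(G)$ when $G\ne\delta_0$. The substance of the theorem is the sign of $\nu$. The firm earns its planned rent on each unit of lead, with a bonus at the ages where it has underestimated its remaining lead and a penalty where it has overestimated it. Along the two basic families of laws, this gives supporting lines for the value.

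\begin{theorem}\label{t:convex}
Assume (A1) and (A2). Then $V(\cE_\lambda)$ is a convex function of $1/(\rho+\lambda)\in(0,1/\rho]$, and $V(\delta_T)$ is a convex function of $A(T)\in[0,1/\rho]$. In particular, $\{\lambda:V(\cE_\lambda)=0\}$ and $\{T:V(\delta_T)=0\}$ are intervals, possibly empty.
\end{theorem}

As the threat intensifies, a firm may thus go from staying to quitting and back to staying, but it cannot quit a second time. This does not follow from the evident convexity of $V$ under mixtures of laws, since neither family is closed under mixing.

Next we compare arbitrary laws.

\begin{theorem}\label{t:order}
For laws $F,G\neq\delta_0$, the following are equivalent:
\begin{itemize}
\item[(i)] $m_F(t)\ge m_G(t)$ for all $t\ge0$;
\item[(ii)] $R(F)\ge R(G)$ in every model satisfying \eqref{growth}, (A1) and (A2).
\end{itemize}
\end{theorem}

For laws with the same lead, the values themselves are ranked. In particular, we can sign the error made by assuming an exponential arrival.

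\begin{corollary}\label{c:bounds}
Assume (A1) and (A2). Given $G\ne\delta_0$, choose $T$ and $\lambda$ with $\ell(G)=A(T)=1/(\rho+\lambda)$. Then
\begin{equation}\label{bounds}
V(\delta_T)\le V(G)\le e^{-\rho T}V(\delta_0)+(1-e^{-\rho T})V(\delta_\infty).
\end{equation}
If $m_G(t)\le\ell(G)$ for all $t$, then $V(G)\le V(\cE_\lambda)$. If $m_G(t)\ge\ell(G)$ for all $t$, then $V(G)\ge V(\cE_\lambda)$, and every rule optimal for $\cE_\lambda$ earns at least $V(\cE_\lambda)$ under $G$.
\end{corollary}

The first case includes laws with an increasing hazard rate, such as that of a rival who is working toward a launch. The second includes laws with a decreasing hazard rate, such as an exponential law with an uncertain rate. By the upper bound in \eqref{bounds}, a firm that would quit under both permanent regimes would quit under every arrival law.

\section{Optimal Entry Timing Problem}\label{s:entry}

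We now add the incubation period. The firm pays a progressively measurable cost $c_t\ge0$, with $\E\int_0^\infty e^{-\rho t}c_t\,dt<\infty$. Early termination occurs at a stopping time $\zeta_1$. An independent termination time is included by enlarging the filtration. A \emph{plan} $\pi=(\tau_e,\tau_c)$ consists of an entry time and a cancellation time. Its cost is $C(\pi)=\E\int_0^{\tau_e\wedge\tau_c\wedge\zeta_1}e^{-\rho t}c_t\,dt$. The actual entry time $\eta$ equals $\tau_e$ on $\{\tau_e<\tau_c\wedge\zeta_1\}$, and $\infty$ otherwise.

The competitor's clock starts at entry. Let $V^\pi(G)$ be the value of Section~\ref{s:form} for the filtration $(\cF_{\eta+t})_{t\ge0}$ and the streams
\[
f^\pi_t=\one_{\{\eta<\infty\}}e^{-\rho\eta}f_{\eta+t},\qquad g^\pi_t=\one_{\{\eta<\infty\}}e^{-\rho\eta}g_{\eta+t}.
\]
The pre-entry value is
\[
\psi(G)=\sup_\pi\big\{V^\pi(G)-C(\pi)\big\}.
\]
For a geometric Brownian price and exponential clocks, this is the nested installment option of \citet{LL}.

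\begin{proposition}\label{p:entry}
Under (A1) and (A2), Theorem~\ref{t:convex} and the inequalities between values in Corollary~\ref{c:bounds} hold with $\psi$ in place of $V$.
\end{proposition}

Now let competitors come and go. A \emph{scenario} is a measurable process $\theta$ with values in $[0,1]$, independent of $\cF_\infty$. At age $t$, an operating firm earns $g_{\eta+t}+\theta_t h_{\eta+t}$. The lead is $\ell(\theta)=\E\int_0^\infty e^{-\rho t}\theta_t\,dt$. One permanent arrival corresponds to $\theta_t=\one_{\{t<\zeta\}}$. When $g=\alpha f$, scenarios describe all independent market share processes with values in $[\alpha,1]$.

A \emph{blind strategy} consists of a plan and an exit age that is an $(\cF_{\eta+t})$-stopping time. It makes no use of $\theta$.

\begin{theorem}\label{t:robust}
Assume (A1) and (A2). Let $I\subset[0,1/\rho]$ be a nonempty closed interval, and put
\[
v_I=\min\{\psi(\delta_T):A(T)\in I\}.
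\]
For every $\varepsilon>0$, some lottery between two blind strategies earns at least $v_I-\varepsilon$ in expectation in every scenario with $\ell(\theta)\in I$. No strategy guarantees more than $v_I$ over these scenarios, even if the path of $\theta$ is disclosed in advance.

For a firm already in the market with a known lead $A(T)$, no lottery or approximation is needed. Any $\tau$ optimal for $\delta_T$, used blindly, earns at least $V(\delta_T)$ in every scenario with that lead.
\end{theorem}

The choice $I=[0,1/\rho]$ represents complete ignorance of the scenario. A game over all scenarios is thereby reduced to minimizing a convex function of one variable. Watching the competitors adds nothing to the worst-case value.

Convexity also survives a sequence of exponential arrivals. Let $f^i$ be the profit with $i$ competitors, for $0\le i\le n$. The next competitor arrives after an independent exponential time of rate $\lambda_i$. Setting $\lambda_n=0$ and $V^{n+1}=0$, the value processes are
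\begin{equation}\label{chain}
V^i_t=\operatorname*{ess\,sup}_{\sigma\ge t}\E\Big[\int_t^\sigma e^{-(\rho+\lambda_i)(s-t)}\big(f^i_s+\lambda_iV^{i+1}_s\big)\,ds\,\Big|\,\cF_t\Big].
\end{equation}
The pre-entry value is $\sup_\pi\{\E[e^{-\rho\eta}V^0_\eta]-C(\pi)\}$.

\begin{proposition}\label{p:many}
Let the $f^i$ be c\`adl\`ag adapted processes with the integrability in \eqref{growth}. Suppose that, for $1\le i\le n$, the process $f^{i-1}-f^i$ is a submartingale and is nonpositive whenever $f^i\le0$. Then $\E V^0_0$ and the pre-entry value are convex in each $1/(\rho+\lambda_i)$, $i<n$, when the other rates are fixed.
\end{proposition}

\section{Sensitivity Analysis}\label{s:sens}

We now let the profits be functions of a Markov price $X$ with $X_0=x>0$, and take $\zeta_1$ to be an independent exponential time. The abandonment and cancellation thresholds are
\[
a^*(G)=\sup\{x:V(G;x)=0\},\qquad c^*(G)=\sup\{x:\psi(G;x)=0\},
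\]
with $\sup\emptyset=0$. We abbreviate $a^*(\lambda)=a^*(\cE_\lambda)$, $c^*(\lambda)=c^*(\cE_\lambda)$ and $\ta=a^*(\delta_0)$. Thus $a^*(0)$ is the threshold without competition, and $\ta$ is the threshold after the arrival. A function $a$ is \emph{unimodal} if $a(\lambda)\ge\min\{a(\lambda'),a(\lambda'')\}$ whenever $\lambda'<\lambda<\lambda''$. It is then nondecreasing and afterwards nonincreasing, and either phase may be absent.

\subsection{L\'evy Prices}

Let $X_t=xe^{L_t}$, where $L$ is a L\'evy process, not identically zero, with $\E e^{L_1}=e^\mu$ and $\mu<\rho$. As in \citet{LL}, let
\begin{equation}\label{linear}
f(x)=x-K,\qquad g(x)=\alpha x-\beta,\qquad 0<\alpha\le1,\quad \beta,K>0,
\end{equation}
and let the incubation cost be a nonnegative affine function of the price. For an independent exponential time $e_q$ of rate $q$, put
\[
\overline S_q=\sup_{t\le e_q}e^{L_t},\qquad \underline S_q=\inf_{t\le e_q}e^{L_t},\qquad
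\kappa(q)=\E\overline S_q,\qquad Y=e^{L_{e_\rho}}.
\]

\begin{theorem}\label{t:levy}
Suppose that $0\le\mu<\rho$. For all parameters in \eqref{linear}, the thresholds $a^*(\lambda)$ and $c^*(\lambda)$ are unimodal in $\lambda$, and $a^*(\delta_T)$ and $c^*(\delta_T)$ are unimodal in $T$.

If $K\le\beta$, then $a^*(\lambda)$ is nondecreasing. If $K>\beta$, define
\[
\alpha_\infty=\big(1+(K/\beta-1)\,\kappa(\rho)\big)^{-1},
\]
and let $\alpha_1$ be the unique positive solution of
\begin{equation}\label{alpha1}
\E(\alpha_1KY-\beta)^+=\E(KY-K)^+.
\end{equation}
Then $0<\alpha_\infty<\beta/K<\alpha_1<1$, and there are three cases.
\begin{itemize}
\item[(I)] If $\alpha\le\alpha_\infty$, then $a^*(\lambda)$ is nondecreasing.
\item[(II)] If $\alpha_\infty<\alpha<\alpha_1$, then $a^*(\lambda)$ attains its maximum at some $\lambda\in(0,\infty)$. The maximum strictly exceeds both $a^*(0)$ and $\ta$.
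\item[(III)] If $\alpha\ge\alpha_1$, then $a^*(\lambda)$ is nonincreasing.
\end{itemize}
\end{theorem}

In case (II), there are prices at which the firm would stay if the competitor were already present, and would stay if it were never to come, but quits at intermediate arrival rates. The proof shows that (A1) and (A2) hold in cases (II) and (III). In those cases, Corollary~\ref{c:bounds} gives
\[
\min\{a^*(0),\ta\}\le a^*(G)\le a^*(\delta_T)\qquad\text{whenever }\ell(G)=A(T).
\]

For geometric Brownian motion, $\alpha_\infty$ is the constant $\alpha_0^\infty$ of \citet{LL}. Their numerical discussion associates a decreasing threshold with $\alpha\ge\beta/K$, whereas the hump in fact persists up to $\alpha_1$. Their parameters are $\mu=0.03$, volatility $0.2$, $\rho=0.05$, $K=10$ and $\beta=7$. These give $\alpha_\infty\approx0.377$ and $\alpha_1\approx0.914$. At $\alpha=0.8$, their threshold equation yields $a^*(0)\approx2.60$, $a^*(0.05)\approx2.68$ and $a^*(0.2)\approx2.55$.

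The assumption $\mu\ge0$ cannot be dropped.

\begin{proposition}\label{p:counter}
Let $L_t=-t+P_t\log2$, where $P$ is a Poisson process of rate $1/2$, so that $\mu=-1/2$. Let $\rho=3/4$. For some parameters in \eqref{linear}, $a^*(\lambda)$ is not unimodal.
\end{proposition}

\subsection{Diffusion Prices}

When the price has continuous paths, no sign condition on its drift is needed.

\begin{proposition}\label{p:diff}
Let $X$ be a regular diffusion on $(0,\infty)$, without killing and with inaccessible endpoints. Let $f$ and $g$ be continuous nondecreasing functions such that \eqref{growth} holds for every initial price. Suppose that, for some $z\in[0,\infty]$, we have $h\le0$ on $(0,z)$ and $h\ge0$ on $(z,\infty)$. Then $a^*(\lambda)$ is unimodal.
\end{proposition}

The profits \eqref{linear} always satisfy the sign condition. The result therefore covers exponential Ornstein--Uhlenbeck prices, and Cox--Ingersoll--Ross prices under the Feller condition.

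\section{Concluding Remarks}\label{s:end}

Under (A1) and (A2), one representation accounts for the hump in the abandonment threshold, ranks arrival laws, and identifies the worst pattern of competition. None of these results requires a formula for the value function.

Several questions remain open. We have not determined the shape of the entry threshold, which is governed by the difference $\psi-V$ of two convex functions of the lead. We have not identified the least favorable scenario when (A2) fails, as it does when competition reduces revenue but leaves the fixed cost unchanged. Finally, our results do not cover a competitor who times its arrival by observing the price.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{t:rep}}\label{a:rep}

Let $t\le s$. By (A2), $h_s\one_{\{\sigma_t\ge s\}}\ge h_{s\wedge\sigma_t}$. Hence (A1) and optional sampling give
\begin{equation}\label{key}
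\E\big[h_s\one_{\{\sigma_t\ge s\}}\,\big|\,\cF_t\big]\ge h_t.
\end{equation}
For any rule $\tau$, put $w_\tau(t)=\E[h_t\one_{\{\tau\ge t\}}]$. By \eqref{growth}, $|w_\tau(t)|\le C_0e^{\rho't}$ for a constant $C_0$.

\medskip\noindent\emph{Step 1: the payoff as a function of the arrival date.}
With $\tau^\infty=\tau$, equation \eqref{profile} reads
\begin{equation}\label{split}
j_\tau(s)=\int_0^se^{-\rho t}w_\tau(t)\,dt+k_\tau(s),\qquad k_\tau(s)=\E\int_0^{\tau^s}e^{-\rho t}g_t\,dt.
\end{equation}
Let $s<s'\le\infty$. The rule $\tau^{s'}$ equals $\tau$ on $\{\tau<s\}$ and is at least $s$ elsewhere. The optimality of $\sigma_s$ therefore gives $k_\tau(s')\le k_\tau(s)$. Moreover,
\[
e^{-\rho s}\tV_s\le\E\Big[\int_s^{s'}e^{-\rho t}|g_t|\,dt+e^{-\rho s'}\tV_{s'}\,\Big|\,\cF_s\Big],
\]
so that
\[
0\le k_\tau(s)-k_\tau(s')\le2\,\E\int_s^{s'}e^{-\rho t}|g_t|\,dt+\E\big[e^{-\rho s'}\tV_{s'}\one_{\{s\le\tau<s'\}}\big].
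\]
The right side tends to zero as $s\uparrow s'$. Thus $j_\tau$ is left-continuous and of bounded variation on $[0,\infty]$. We may write $j_\tau(s)=V(\delta_0)+\int_{[0,s)}dj_\tau$ for a finite signed measure $dj_\tau$. By \eqref{split} and Fubini's theorem,
\begin{equation}\label{dj}
dj_\tau(t)\le e^{-\rho t}w_\tau(t)\,dt,\qquad J(\tau,F)=V(\delta_0)+\int_{[0,\infty)}\bar F\,dj_\tau.
\end{equation}

\medskip\noindent\emph{Step 2: the remaining rent per unit of remaining lead is nondecreasing.}
Now let $\tau$ be optimal for $G$, and write $j=j_\tau$ and $w=w_\tau$. For $t<T_G$, define
\[
N(t)=\int_{(t,\infty]}\big(j(s)-j(t)\big)\,G(ds)=\int_{[t,\infty)}\bar G\,dj,
\qquad
M(t)=\int_t^\infty e^{-\rho r}\bar G(r)\,dr.
\]
Then $M(t)=e^{-\rho t}\bar G(t)m_G(t)>0$. Put $y=N/M$.

Compare $\tau$ with $\tau^t$. For $s\le t$, we have $j_{\tau^t}(s)=j(s)$. For $s\ge t$, we have $(\tau^t)^s=\tau^t$, so $k_{\tau^t}$ is constant on $[t,\infty]$. Also, $w_{\tau^t}(r)\ge w(t)$ for $r\ge t$, by \eqref{key}. Consequently,
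\begin{equation}\label{switch}
j_{\tau^t}(s)-j(t)=\int_t^se^{-\rho r}w_{\tau^t}(r)\,dr\ge w(t)\int_t^se^{-\rho r}\,dr,\qquad s\ge t.
\end{equation}
Integrate against $G$ and use $J(\tau,G)\ge J(\tau^t,G)$. This gives $N(t)\ge w(t)M(t)$, that is,
\begin{equation}\label{yw}
y(t)\ge w(t),\qquad t<T_G.
\end{equation}

The function $y$ is left-continuous and locally of bounded variation, and $M$ is continuous. The product rule gives
$M\,dy=dN-y\,dM=\bar G\,(e^{-\rho t}y\,dt-dj)$. Therefore, on $[0,T_G)$,
\begin{equation}\label{ode}
dj(t)=e^{-\rho t}\big(y(t)\,dt-m_G(t)\,dy(t)\big).
\end{equation}
By \eqref{dj} and \eqref{yw}, $m_G\,dy\ge(y-w)\,dt\ge0$. Hence $y$ is nondecreasing.

Since $\bar G$ is nonincreasing and $e^{\rho'r}$ is increasing, \eqref{dj} and Chebyshev's integral inequality also give
\begin{equation}\label{ybound}
y(t)\le\frac1{M(t)}\int_t^\infty e^{-\rho r}\bar G(r)w(r)\,dr\le\frac{C_0\rho}{\rho-\rho'}\,e^{\rho't}.
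\end{equation}

\medskip\noindent\emph{Step 3: extension beyond the support.}
Suppose that $T=T_G<\infty$. Then $\tau=\tau^t$ for every $t\ge T$. By \eqref{switch} and \eqref{key}, on $[T,\infty)$ we have $dj=e^{-\rho t}w\,dt$ and $w$ is nondecreasing. If $T>0$, then (A1) gives, for $r<T$,
\[
w(r)\le\E\big[h_T\one_{\{\tau\ge r\}}\big]\longrightarrow w(T)\qquad\text{as }r\uparrow T.
\]
The first inequality in \eqref{ybound} now yields $y(T-)\le w(T)$. Set $y(T)=y(T-)$ if $T>0$, and $y(0)=w(0)$ if $T=0$. Set $y(t)=w(t-)$ for $t>T$. Since $m_G=0$ on $[T,\infty)$, equation \eqref{ode} holds on all of $[0,\infty)$.

\medskip\noindent\emph{Step 4: integration.}
In all cases, $y$ is a nondecreasing left-continuous function on $[0,\infty)$ with $y(t)=O(e^{\rho't})$. Let $y_0=y(0)$, and define $\nu$ by $\nu([0,t))=y(t)-y_0$. Then $\int e^{-\rho t}\nu(dt)<\infty$. Fubini's theorem gives
\[
\int_0^\infty e^{-\rho t}\bar F(t)y(t)\,dt=y_0\,\ell(F)+\int_{[0,\infty)}e^{-\rho t}\bar F(t)m_F(t)\,\nu(dt).
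\]
Substituting \eqref{ode} into \eqref{dj} proves \eqref{rep}.\qed

\subsection{Proof of Theorem~\ref{t:convex}}

Let $G$ and $F$ be exponential, with leads $m$ and $m'$. Then $e^{-\rho t}\bar F(t)=e^{-t/m'}$. For either sign of $m'-m$, we have $(m'-m)e^{-t/m'}\ge(m'-m)e^{-t/m}$. Hence \eqref{rep} gives
\[
V(F)\ge J(\tau,F)\ge V(G)+(m'-m)\Big(y_0+\int e^{-t/m}\,\nu(dt)\Big).
\]
The slope is finite because $m\le1/\rho$. The value thus has a supporting line at every $m$, so it is convex.

Next let $G=\delta_T$ with $T<\infty$, and let $F=\delta_s$. The integrand in \eqref{rep} equals $\one_{\{t<s\}}\big(A(s)-A(t\vee T)\big)$. Both for $s<T$ and for $s\ge T$, this is at least $\one_{\{t<T\}}\big(A(s)-A(T)\big)$. Therefore
\begin{equation}\label{tangent}
V(\delta_s)\ge j_\tau(s)\ge V(\delta_T)+y(T)\big(A(s)-A(T)\big),\qquad s\in[0,\infty].
\end{equation}
This gives a supporting line at every interior point of $[0,1/\rho]$, which proves convexity. Finally, the zero set of a nonnegative convex function is an interval.\qed

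\subsection{Proof of Theorem~\ref{t:order}}

If (i) holds, the integral in \eqref{rep} is nonnegative. Hence $V(F)\ge V(\delta_0)+R(G)\ell(F)$, which is (ii).

Conversely, suppose that $m_F(t_0)<m_G(t_0)$. Then $\bar G(t_0)>0$. The function $m_F$ is bounded by $1/\rho$. It is upper semicontinuous, because $\bar F$ is lower semicontinuous and $m_F(t)\le(T_F-t)^+$. We can therefore choose a positive $C^1$ function $v$, with $v$ and $v'$ bounded, such that $v\ge m_F$ everywhere and $v(t_0)<m_G(t_0)$.

Take the trivial filtration, $g=\rho v-v'$ and $f=g-1$. Then $\tV=v$ and $h=-1$, so all the assumptions hold. Rules are constants $t\in[0,\infty]$. For any law $Q$, integration by parts gives
\[
J(t,Q)=v(0)-\ell(Q)+e^{-\rho t}\bar Q(t)\big(m_Q(t)-v(t)\big),
\]
where the last term vanishes at $t=\infty$. It follows that $R(F)=-1<R(G)$.\qed

\subsection{Proof of Corollary~\ref{c:bounds}}

If $T=\infty$, then $G=\delta_\infty$ and there is nothing to prove. Otherwise, integrating the second inequality in \eqref{tangent} against $G$ gives the lower bound in \eqref{bounds}. For the upper bound, note that $V(G)\le\int V(\delta_s)\,G(ds)$. By Theorem~\ref{t:convex},
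\[
V(\delta_s)\le e^{-\rho s}V(\delta_0)+(1-e^{-\rho s})V(\delta_\infty),
\]
and $\int e^{-\rho s}G(ds)=e^{-\rho T}$. The remaining claims follow from \eqref{rep}, applied to $G$ and $\cE_\lambda$ in the two possible orders, since $m_{\cE_\lambda}\equiv\ell(\cE_\lambda)=\ell(G)$.\qed

\subsection{Proof of Proposition~\ref{p:entry}}

Fix a plan $\pi$. The pair $(f^\pi,g^\pi)$ satisfies \eqref{growth}, with a bound independent of $\pi$. To verify (A1), apply optional sampling at $(\eta\wedge n)+t$ and $(\eta\wedge n)+s$ on $\{\eta\le n\}$, multiply by $e^{-\rho\eta}$, and let $n\to\infty$ using \eqref{growth}. The post-competition value process is $\one_{\{\eta<\infty\}}e^{-\rho\eta}\tV_{\eta+t}$, so (A2) is inherited as well.

Theorem~\ref{t:convex} and Corollary~\ref{c:bounds} therefore apply to each $V^\pi$. Subtracting $C(\pi)$ and taking the supremum over $\pi$ preserves convexity and each of the inequalities. Immediate cancellation shows that $\psi\ge0$, so its zero sets are intervals.\qed

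\subsection{Proof of Theorem~\ref{t:robust}}

First consider a firm in the market. In the scenario $\theta_t=\one_{\{t<T\}}$, its best payoff is $V(\delta_T)$, and a rule $\tau$ optimal for $\delta_T$ attains this payoff when used blindly. Let $T<\infty$. By \eqref{yw} and Step~3 of Section~\ref{a:rep},
\[
w(t)\le y(T)\quad\text{for }t<T,\qquad w(t)\ge y(T)\quad\text{for }t\ge T.
\]
For any scenario, $\E\theta_t-\one_{\{t<T\}}$ is nonpositive before $T$ and nonnegative from $T$ on. By independence,
\begin{align}
\E\int_0^\tau e^{-\rho t}(g_t+\theta_th_t)\,dt
&=V(\delta_T)+\int_0^\infty e^{-\rho t}\big(\E\theta_t-\one_{\{t<T\}}\big)w(t)\,dt\notag\\
&\ge V(\delta_T)+y(T)\big(\ell(\theta)-A(T)\big).\label{blind}
\end{align}
This proves the last assertion of the theorem for $T<\infty$. If $T=\infty$, then $\theta=1$ almost everywhere and the assertion is immediate.

Now include entry. For $T<T'\le\infty$ and every plan,
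\[
|V^\pi(\delta_T)-V^\pi(\delta_{T'})|\le C_0\int_T^{T'}e^{-(\rho-\rho')t}\,dt,
\]
where $C_0$ is the expectation in \eqref{growth}. Hence $\psi(\delta_T)$ is continuous on $[0,\infty]$, and the minimum $v_I$ is attained. In the deterministic scenario that attains it, no strategy earns more than $v_I$.

By \eqref{blind}, each plan $\pi$ and date $T<\infty$ give a blind strategy that earns at least $\varphi_{\pi,T}(\ell(\theta))$ in every scenario. Here $\varphi_{\pi,T}$ is affine, and $\varphi_{\pi,T}(A(T))=V^\pi(\delta_T)-C(\pi)$. Its slope is at least $\E[f_0^\pi-g_0^\pi]$, because $y(T)\ge y(0)\ge w(0)$. In particular,
\[
\liminf_{T\to\infty}\varphi_{\pi,T}(1/\rho)\ge V^\pi(\delta_\infty)-C(\pi).
\]
The relatively open sets $\{m\in I:\varphi_{\pi,T}(m)>v_I-\varepsilon\}$ therefore cover $I$. Each nonempty one is an interval containing an endpoint of $I$. By compactness, at most two of them suffice to cover $I$. Their affine functions satisfy $\max\{\varphi_1,\varphi_2\}>v_I-\varepsilon$ on $I$. Apply von Neumann's minimax theorem to the $2\times2$ matrix of their values at the endpoints of $I$. It gives $p\in[0,1]$ with $p\varphi_1+(1-p)\varphi_2\ge v_I-\varepsilon$ on $I$, which is the required lottery.\qed

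\subsection{Proof of Proposition~\ref{p:many}}

For exponential laws, Step~3 of Section~\ref{a:rep} is not needed. The other steps, and the first half of the proof of Theorem~\ref{t:convex}, use only \eqref{key} and the bound $\E|f_t|+\E|g_t|=O(e^{\rho't})$. They also apply to a model started at time $t$ and conditioned on an event $B\in\cF_t$ of positive probability.

Let $\sigma^i_t$ be the first zero of $V^i$ from time $t$ on, and put
\[
u^i=V^i-V^{i+1},\qquad g^i=f^i-\lambda_iu^i.
\]
Backward induction in \eqref{chain} gives $\E V^i_t=O(e^{\rho't})$. The process
\[
e^{-(\rho+\lambda_i)s}V^i_s+\int_0^se^{-(\rho+\lambda_i)r}\big(f^i_r+\lambda_iV^{i+1}_r\big)\,dr
\]
is a supermartingale, and a martingale on $[t,\sigma^i_t]$. Integrating $e^{\lambda_is}$ against it shows that $e^{-\rho s}V^i_s+\int_0^se^{-\rho r}g^i_r\,dr$ has the same properties. Since $V^i\ge0$ and $e^{-\rho s}\E V^i_s\to0$, the process $V^i$ is the value of the stream $g^i$ at discount rate $\rho$. By \eqref{expo}, $V^{i-1}$ is the one-competitor value for the pair $(f^{i-1},g^i)$ and the law $\cE_{\lambda_{i-1}}$. The lost profit for this pair is
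\[
h^i=(f^{i-1}-f^i)+\lambda_iu^i.
\]

We show by backward induction that $(h^i,\sigma^i)$ satisfies \eqref{key}. At a finite $\sigma^i_t$, right-continuity gives $f^i+\lambda_iV^{i+1}\le0$. Hence $f^i\le0$, and so $f^{i-1}-f^i\le0$. The submartingale $f^{i-1}-f^i$ therefore satisfies \eqref{key} with $\sigma^i$. This settles the case $i=n$.

Suppose that the claim holds for $i+1$. Apply Step~2 to the pair $(f^i,g^{i+1})$, started at $t$ and conditioned on $B\in\cF_t$, with the optimal rule $\sigma^i_t$. On $\{\sigma^i_t\ge s\}$, this rule has continuation value $V^i_s$. Thus the function $y$ at age $s-t$ equals
\[
(\rho+\lambda_i)\,\E\big[u^i_s\one_{\{\sigma^i_t\ge s\}}\,\big|\,B\big].
\]
Since $y$ is nondecreasing and $B$ is arbitrary, $u^i$ satisfies \eqref{key} with $\sigma^i$. So does $h^i$, which completes the induction.

The proof of Theorem~\ref{t:convex} now shows that $\E[V^i_t\one_B]$ is convex in $1/(\rho+\lambda_i)$ for every $B\in\cF_t$. For any three values of $\lambda_i$, the convexity inequality for $V^i_t$ thus holds almost surely, and simultaneously for all $t$ by right-continuity. The maps $V^{k+1}\mapsto V^k$ for $k<i$, and the map from $V^0$ to the pre-entry value, are increasing and convex. They therefore preserve this inequality.\qed

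\subsection{Proof of Theorem~\ref{t:levy}}

The Wiener--Hopf factorization states that $e^{L_{e_q}}$ is distributed as the product of independent copies of $\overline S_q$ and $\underline S_q$ \citep[Chapter~6]{Ky}. Hence
\begin{equation}\label{wh}
\kappa(q)\,\E\underline S_q=\frac q{q-\mu},\qquad q>\max\{\mu,0\}.
\end{equation}
In particular, $\E\sup_{t\le1}e^{L_t}<\infty$. Summing over unit intervals gives \eqref{growth} for any $\rho'\in(\max\{\mu,0\},\rho)$. The next lemma is known \citep{BL}, and we include a short proof. It holds for every $\mu<\rho$.

\begin{lemma}\label{l:wh}
Let $q\ge\rho$, and let $\phi$ be continuous and strictly increasing, with $|\phi(x)|\le C_1(1+x)$. Put $H(x)=\E\phi(x\overline S_q)$. Then
\[
\sup_\tau\E_x\int_0^\tau e^{-qt}\phi(X_t)\,dt=q^{-1}\,\E\big[H(x\underline S_q)^+\big].
\]
This value is zero if and only if $H(x)\le0$.
\end{lemma}

\begin{proof}
By the factorization, $\E_x\int_0^\infty e^{-qt}\phi(X_t)\,dt=\E_x\int_0^\infty e^{-qt}H(\inf_{[0,t]}X)\,dt$. Apply the same identity from time $\tau$ on, and subtract. Since $\inf_{[\tau,t]}X\ge\inf_{[0,t]}X$, we obtain
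\[
\E_x\int_0^\tau e^{-qt}\phi(X_t)\,dt\le\E_x\int_0^\tau e^{-qt}H\Big(\inf_{[0,t]}X\Big)\,dt\le q^{-1}\E\big[H(x\underline S_q)^+\big].
\]
Both are equalities for $\tau=\inf\{t:H(X_t)\le0\}$. The last claim follows because $\inf_{[0,t]}X$ is at most $x$ and tends to $x$ as $t\downarrow0$.
\end{proof}

Write $\kappa=\kappa(\rho)$ and $V_f(x)=V(\delta_\infty;x)$. The lemma gives $\ta=\beta/(\alpha\kappa)$ and $a^*(0)=K/\kappa$, together with
\begin{equation}\label{twovalues}
\rho\tV(x)=\E(\alpha\kappa x\underline S_\rho-\beta)^+,\qquad \rho V_f(x)=\E(\kappa x\underline S_\rho-K)^+.
\end{equation}
It also shows that $a^*(\lambda)$ is the unique zero of
\[
H(x,\lambda)=\E\big[(f+\lambda\tV)(x\overline S_{\rho+\lambda})\big].
\]
This function is strictly increasing in $x$ and jointly continuous in $(x,\lambda,\alpha)$. Hence $a^*$ is continuous in $(\lambda,\alpha)$.

\medskip\noindent\emph{Unimodality.}
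The functions $V(G;\cdot)$ and $\psi(G;\cdot)$ are convex and lie between $0$ and $x/(\rho-\mu)$, so they are nondecreasing. Each threshold is therefore at least $x$ exactly when the corresponding value vanishes at $x$. It suffices to show that the zero sets in $\lambda$ and in $T$ are intervals.

The function $h(x)=(1-\alpha)x-(K-\beta)$ is nondecreasing, and (A1) holds because $\mu\ge0$. If $h(\ta)\le0$, then (A2) holds, and Theorem~\ref{t:convex} and Proposition~\ref{p:entry} apply.

If $h(\ta)\ge0$, then $h\ge0$ wherever $\tV>0$. Here we follow \citet{QS}. Step~1 of Section~\ref{a:rep} and the equality in \eqref{switch} do not use (A1) or (A2). They give $j_{\tau^t}(s)\ge j_\tau(t)$ for $s\ge t$. Thus $V(\delta_T)$ is nondecreasing in $T$. If $\tau$ is optimal for $\cE_\lambda$, the same inequality gives $N\ge0$. For $\lambda'<\lambda$, \eqref{dj} and Fubini's theorem then yield
\[
J(\tau,\cE_{\lambda'})-V(\cE_\lambda)=(\lambda-\lambda')\int_0^\infty e^{(\lambda-\lambda')t}N(t)\,dt\ge0.
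\]
So $V(\cE_\lambda)$ is nonincreasing in $\lambda$. Both monotonicity properties pass to $\psi$. All four thresholds are then monotone, and $a^*(\lambda)$ is nondecreasing.

\medskip\noindent\emph{Classification.}
The condition $h(\ta)\ge0$ reads $1/\alpha-1\ge\kappa(K/\beta-1)$. It holds exactly when $K\le\beta$, or when $K>\beta$ and $\alpha\le\alpha_\infty$. This proves the claim for $K\le\beta$ and case (I).

Let $K>\beta$. Since $\E Y\ge1$ and $L$ is not identically zero, we have $\PP(Y>1)>0$. Hence $\kappa>1$ and $\alpha_\infty<\beta/K$. The function $\alpha\mapsto\E(\alpha KY-\beta)^+$ is continuous, and strictly increasing where it is positive. It is below the right side of \eqref{alpha1} at $\alpha=\beta/K$, and above it at $\alpha=1$. Thus $\alpha_1$ is unique and lies in $(\beta/K,1)$.

An arrival that leaves the profit unchanged has no effect on the value. By \eqref{expo} and Lemma~\ref{l:wh}, it follows that
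\[
\E\big[(g+\lambda\tV)(\ta\overline S_{\rho+\lambda})\big]=0,\qquad
\E\big[(f+\lambda V_f)(a^*(0)\overline S_{\rho+\lambda})\big]=0.
\]
Subtracting these identities from $H$ gives
\begin{align}
H(\ta,\lambda)&=(1-\alpha)\,\ta\,\kappa(\rho+\lambda)-(K-\beta),\label{Hinf}\\
H(a^*(0),\lambda)&=\lambda\,\E\big[(\tV-V_f)(a^*(0)\overline S_{\rho+\lambda})\big].\label{Hzero}
\end{align}
Suppose that $\alpha>\alpha_\infty$. As $\lambda\to\infty$, \eqref{Hinf} tends to $h(\ta)<0$, so $a^*(\lambda)>\ta$ for large $\lambda$. For $x>\ta$, we have $H(x,\lambda)\ge\lambda\tV(x)-K\to\infty$. Hence $a^*(\lambda)\to\ta$.

As $\lambda\downarrow0$, \eqref{twovalues} and the factorization show that the expectation in \eqref{Hzero} tends to
\[
\rho^{-1}\big(\E(\alpha KY-\beta)^+-\E(KY-K)^+\big).
\]
For all small $\lambda>0$, we therefore have $a^*(\lambda)>a^*(0)$ if $\alpha<\alpha_1$, and $a^*(\lambda)<a^*(0)$ if $\alpha>\alpha_1$. Together with continuity, this proves case (II).

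If $\alpha>\alpha_1$, unimodality extends $a^*(\lambda)<a^*(0)$ to all $\lambda>0$. For $0<\lambda<\lambda'$, it then gives $a^*(\lambda)\ge\min\{a^*(0),a^*(\lambda')\}=a^*(\lambda')$. The case $\alpha=\alpha_1$ follows by continuity in $\alpha$. This proves case (III).\qed

\subsection{Proof of Proposition~\ref{p:counter}}

We have $\E e^{-\gamma L_1}=e^{q(\gamma)}$, where $q(\gamma)=\gamma-(1-2^{-\gamma})/2$. The function $q$ increases on $[1,\infty)$ from $q(1)=\rho$, so we may parametrize the arrival rate by $\rho+\lambda=q=q(\gamma)$. Since $L$ has no downward jumps, optional stopping gives $\PP(\underline S_q\le s)=s^\gamma$ for $0<s<1$. By \eqref{wh},
\[
\kappa(q)=\frac{q\,(\gamma+1)}{(q+1/2)\,\gamma}.
\]
Take $\beta=\alpha$. Then $\ta=5/6$ for every $\alpha$. For $x>\ta$, \eqref{twovalues} gives
\[
\tV(x)=\frac{\alpha(x-\ta)^2}{2\rho\,\ta x},\qquad \frac{\tV(x)}{x\tV'(x)}=\frac{x-\ta}{x+\ta}.
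\]
Put $\widetilde H(x)=\E[(g+\lambda\tV)(x\overline S_q)]$. The stream $g+\lambda\tV$ has value $\tV$ at discount rate $q$. Hence Lemma~\ref{l:wh} gives
$q\tV(x)=\gamma x^{-\gamma}\int_{\ta}^x\widetilde H(s)s^{\gamma-1}\,ds$.
Differentiating, we find $\widetilde H(x)=q\tV(x)+(q/\gamma)\,x\tV'(x)$.

Given $x>\ta$, choose $\alpha\in(0,1)$ such that $1-\alpha=\frac65\tV'(x)$. This is possible because $\tV'(x)$ is a positive multiple of $\alpha$. Since $H(x,\lambda)=\widetilde H(x)+\E h(x\overline S_q)$,
\begin{equation}\label{Hcounter}
H(x,\lambda)=x\tV'(x)\Big[D(\gamma)+q(\gamma)\,\frac{x-\ta}{x+\ta}\Big]-(K-\beta),
\qquad D(\gamma)=\frac65\,\kappa(q)+\frac q\gamma.
\end{equation}
Direct calculation gives
\[
D(1)=\frac{219}{100}<\frac{11}5,\qquad D(\gamma)=\frac{11}5+\frac1{10\gamma}+O(\gamma^{-2})\quad\text{as }\gamma\to\infty.
\]
Hence there are $1<\gamma'<\gamma''$ with $D(\gamma')>\max\{D(1),D(\gamma'')\}$. Let $\lambda'<\lambda''$ be the corresponding rates. For $x$ close to $\ta$, the positive bracket in \eqref{Hcounter} satisfies the same strict inequality. We can then choose $K>\beta$ so that $H(x,\lambda')>0$, while $H(x,0)<0$ and $H(x,\lambda'')<0$. It follows that $a^*(\lambda')<x<\min\{a^*(0),a^*(\lambda'')\}$.\qed

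\subsection{Proof of Proposition~\ref{p:diff}}

The value functions are finite by \eqref{growth}. They are continuous, being differences of finite excessive functions of a regular diffusion \citep[see][]{DK}. They are nondecreasing, as is seen by running two copies of $X$ independently until they meet and together afterwards.

Suppose that $\lambda_-<\lambda<\lambda_+$ and that $a:=a^*(\lambda)<\min\{a^*(\lambda_-),a^*(\lambda_+)\}$. Put $q=\rho+\lambda$, $V=V(\cE_\lambda;\cdot)$ and $u=V-\tV$. Let $\tau_a$ be the first time that $X\le a$. At discount rate $q$, the functions $V$ and $\tV$ are the values of the streams $f+\lambda\tV$ and $g+\lambda\tV$. Their martingale and supermartingale properties give
\begin{equation}\label{compare}
u(x)\le\E_x\Big[\int_0^\xi e^{-qt}h(X_t)\,dt+e^{-q\xi}u(X_\xi)\Big]
\end{equation}
for stopping times $\xi\le\tau_a$, and the reverse inequality for $\xi\le\sigma_0$.

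We claim that, for $x>a$,
\begin{equation}\label{cross}
u(x)>0\quad\Longrightarrow\quad u\ge0\text{ on }[x,\infty).
\end{equation}
Let $u(x)>0$. For finite $b$ with $x<b\le z$, take $\xi$ in \eqref{compare} to be the exit time from $(a,b)$. The integral is nonpositive. Also, $u(a)=-\tV(a)\le0$ if $a>0$, while $a$ is never reached if $a=0$. Hence $u(b)>0$. This proves \eqref{cross} if $z=\infty$. Otherwise, it shows that $u(x')>0$ for $x'=x\vee z$. Starting from $b>x'$, let $\xi$ be the first time that $X\le x'\vee\ta$. Then $\xi\le\sigma_0$, and $h\ge0$ before $\xi$. By path continuity, on $\{\xi<\infty\}$ either $X_\xi=x'$ or $\tV(X_\xi)=0$. In both cases $u(X_\xi)\ge0$. The reverse inequality in \eqref{compare} gives $u(b)\ge0$, which proves \eqref{cross}.

Define the positive operators
\[
U_\pm\phi(x)=\E_x\int_0^{\tau_a}e^{-(\rho+\lambda_\pm)t}\phi(X_t)\,dt,
\]
and put $r_\pm=U_\pm u$. All the integrals below converge absolutely by \eqref{growth}. By \eqref{cross}, on $(a,\infty)$ the function $u$ is nonpositive below some point $z'\in[a,\infty]$ and nonnegative above it. For $\xi\le\tau_a$, the function $r_+$ satisfies \eqref{compare} with equality, with $u$ in place of $h$ and $\rho+\lambda_+$ in place of $q$. It also vanishes at $a$ if $a>0$. Repeat the preceding argument with $z'$ in place of $z$, stopping at $x'$ in its second part. This shows that $r_+$ also has property \eqref{cross}.

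By the resolvent identity, the rule $\tau_a$ earns $V+(\lambda-\lambda_\pm)r_\pm$ when the arrival rate is $\lambda_\pm$. On the interval $(a,\min\{a^*(\lambda_-),a^*(\lambda_+)\})$, both payoffs are nonpositive while $V>0$. Hence $r_-<0<r_+$ on this interval. Property \eqref{cross} now gives $r_+\ge0$ on all of $(a,\infty)$. A second use of the resolvent identity yields
\[
r_-=r_++(\lambda_+-\lambda_-)\,U_-r_+\ge0,
\]
which is a contradiction.\qed

\end{document}
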